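\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\alg}{\textnormal{\texttt{PT-CAD}}}
\newcommand{\refresh}{\textnormal{\textsc{Refresh}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}

\title{Constant Regret in Convex Games with One Best Response per Round}
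\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning in games when each player can access its strategy set only through a best-response (linear minimization) oracle. For polyhedral games, Chakrabarti, Farina and Kroer obtained constant social regret and $O(T^{1/4})$ individual regret with $O(\log t)$ calls in round $t$, where the hidden factor depends on the facial distance of the polytope. We give deterministic uncoupled dynamics that make \emph{one} call per round and keep \emph{every} player's regret bounded independently of $T$. They apply to general-sum smooth concave games over arbitrary compact convex sets in $\R^d$, and no condition number of the sets enters the bound. With $q$ calls per round, and the diameter, gradient bound and smoothness normalized, the regret is $O(1+d\log d/q)$. We prove a lower bound of $\Omega(d/(q\log d))$ for this class of games, which determines the trade-off between calls and regret up to a factor $\log^2 d$. In zero-sum polyhedral games, the last iterate of the same dynamics converges linearly to the set of exact equilibria. Our main tool is a cutting-plane method that follows the projection of a moving point, with error proportional to the point's recent movement, using $O(d\log d)$ calls per step however small that error becomes.
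\end{abstract}

\section{Introduction}

In many games it is much easier to compute a best response than to do anything else with the strategy set. A player who chooses among paths, matchings or policies can optimize a linear function by a combinatorial algorithm, while a projection onto the convex hull of those objects may be expensive. This motivates learning rules that use the strategy set only through a \emph{linear minimization oracle} (LMO). As is customary, we also call an LMO query a best response. Two resources then matter: the regret accumulated in $T$ rounds, and the number of calls made per round.

Follow the Perturbed Leader (\texttt{FTPL})~\cite{KV05} has regret $O(\sqrt T)$ with one call per round. Its optimistic version (\texttt{OFTPL})~\cite{SN20} reaches constant social regret in zero-sum games, at the price of $O(T)$ calls per round. Chakrabarti, Farina and Kroer~\cite{CFK23} reduced this price exponentially for polyhedral games. Their algorithm \texttt{AFW-ROMD} solves each proximal step of an optimistic method to accuracy $1/t^2$ by away-step Frank-Wolfe. This takes $O((D^2/\delta^2)\log t)$ calls in round $t$, where $D$ is the diameter of the polytope and $\delta$ is its facial distance. It yields an $\eps$-Nash equilibrium of a zero-sum game in $O(\eps^{-1}\log\eps^{-1})$ calls, and an $\eps$-coarse correlated equilibrium (CCE) of a general-sum game in $O(\eps^{-4/3}\log\eps^{-1})$ calls.

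This result leaves room in three places. The number of calls per round is unbounded. The ratio $D/\delta$ can be arbitrarily large, already for triangles, and is defined only for polytopes. Finally, individual regret in general-sum games grows polynomially. Constant individual regret has recently been attained in finite games~\cite{LFO26,ALM26,SP26,HL26}, but those algorithms keep a weight for every pure strategy or evaluate a kernel that sums over all pure strategies. An LMO does not directly provide either operation. We remove the three limitations together, and we determine how regret must depend on the dimension when calls are scarce.

\subsection{Contributions}

We introduce Cautious Anchor Descent with Projection Tracking (\alg). In the two informal statements below, the strategy sets lie in $\R^d$, and the diameter, gradient bound and smoothness are treated as constants.

\begin{theorem}[Informal; full version in Theorems~\ref{thm:main} and~\ref{thm:last}]
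In every smooth concave game over compact convex sets, \alg{} with $q\ge1$ calls per round gives each player regret $O(1+d\log d/q)$ at all horizons. Hence $O(d\log d/\eps)$ calls per player yield an $\eps$-CCE, and an $\eps$-Nash equilibrium in the two-player zero-sum case. In zero-sum polyhedral games, the last iterate is within distance $\eps$ of an equilibrium after $O(d\log d\,\log\eps^{-1})$ calls, up to a factor depending on the error-bound constant of the game.
\end{theorem}

\begin{theorem}[Informal; full version in Theorem~\ref{thm:lower}]
For any dynamics that make $q$ calls per round, there is a two-player smooth concave game over polytopes in which the larger of the two regrets is $\Omega(d/(q\log d))$ in expectation. This holds even if the players randomize and share all of their observations.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\bf Algorithm & \bf LMO calls in round $t$ & \bf Social regret & \bf Individual regret\\
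 & & (zero-sum) & (general-sum)\\
\midrule
\texttt{FTPL}~\cite{KV05} & $1$ & $O(\sqrt T)$ & $O(\sqrt T)$\\
\texttt{OFTPL}~\cite{SN20} & $O(T)$ & $O(1)$ & --\\
\texttt{AFW-ROMD}~\cite{CFK23} & $O((D^2/\delta^2)\log t)$ & $O(1)$ & $O(T^{1/4})$\\
\midrule
\alg{} [this paper] & $1$ & $O(d\log d)$ & $O(d\log d)$\\
\alg{} [this paper] & $O(d\log d)$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Self-play guarantees of LMO-based learners. Dimension factors are suppressed in the first two rows. \texttt{AFW-ROMD} requires polytopes, whereas \alg{} allows any compact convex sets.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} places the upper bound next to earlier results. Substituting a standard cutting-plane method for Frank-Wolfe in~\cite{CFK23} would already eliminate the facial distance. It would leave the factor $\log t$, because the projection errors must be summable and accuracy $\eps$ costs about $d\log(1/\eps)$ calls. Our main technical result, Theorem~\ref{thm:track}, removes this dependence on accuracy. It stores the approximate shape of a dual sublevel set at every dyadic scale, and it keeps all these shapes current while recomputing only two of them per step.

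The resulting errors are proportional to the movement of the point being projected. We therefore design the dynamics so that the squared movements of this point have a bounded sum, even in general-sum games. Each player takes a gradient step of fixed size from an anchor, and the anchor slows down as the player accumulates negative terms in its regret bound.

Our results concern oracle complexity in exact arithmetic. Each call is accompanied by an explicit convex program of size polynomial in $d$, which costs more than a Frank-Wolfe step. The hard games in our lower bound have polyhedral strategy sets but are not multilinear, so we do not claim that the dependence on $d$ is optimal for multilinear games.

\subsection{Related Work}

\paragraph{Frank-Wolfe methods.}
Lan and Zhou~\cite{LZ16} used Frank-Wolfe to approximate proximal steps. The linear rates on which~\cite{CFK23} builds depend on the pyramidal width, or equivalently the facial distance~\cite{LJ15,PR19}. The classical lower bounds for LMO methods use the fact that a sparse point of the simplex has large norm~\cite{J13,L13}. Our lower bound applies this fact once for each link of a chain of hidden vectors that can only be discovered in order. Such chains are a familiar device in oracle complexity~\cite{N94}.

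\paragraph{Cutting planes with linear oracles.}
Reductions between optimization and separation, and the rounding of convex bodies by shallow cuts, are developed in~\cite{GLS88}. Our single-scale subroutine uses these ideas within the inscribed ellipsoid method~\cite{TKE88}. Hazan et al.~\cite{HHLL18} run cutting planes over oracle directions in online learning. Cox, Juditsky and Nemirovski~\cite{CJN17} solve bilinear saddle-point problems through LMOs by a centralized procedure, whereas we require uncoupled dynamics. Closest in spirit to our tracker, Halbey, Welzel and Pokutta~\cite{HWP26} reuse LMO answers across the centers of a cutting-plane method to save a logarithm in offline convex minimization. They amortize against a shrinking search region. Our target may move arbitrarily, and our bound holds at every step.

\paragraph{Projection-free online learning.}
For adversarial convex losses, Online Frank-Wolfe~\cite{HK12} has regret $O(T^{3/4})$ with one call per round, and this is optimal in high dimension~\cite{WGKT26,S26}. Spreading calls over a block of rounds and maintaining a slightly infeasible auxiliary point are established techniques in this area; see, e.g., Garber and Kretzu~\cite{GK22}.

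\paragraph{Fast rates in general-sum games.}
Syrgkanis et al.~\cite{SALS15} obtained $O(T^{1/4})$ individual regret, and Farina et al.~\cite{F22} obtained $O(\log T)$ in convex games. Constant bounds for finite games appear in~\cite{LFO26,ALM26,SP26,HL26}. With their stronger access to the strategy set, these bounds are polylogarithmic in the number of actions. We borrow two ideas from this literature. One is to slow down a player who is doing well~\cite{SPF25,HL26}. The other is to keep the optimistic correction at a fixed strength while the underlying state slows down~\cite{SP26}. Our use of an approximate normal vector in the update follows the inexact proximal methods of Solodov and Svaiter~\cite{SS99}.

\section{Notation and Preliminaries}

Norms are Euclidean, $[n]=\{1,\dots,n\}$, $\Delta_n$ is the probability simplex, and $\Pi_{\cX}$ is the projection onto $\cX$. The \emph{size} of a convex body $K\subset\R^d$ is $|K|=\vol(K)^{1/d}$. We assume $d\ge2$. Rounds are indexed by superscripts, and we drop the player index when discussing one player.

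\subsection{Online Linear Optimization with an Oracle}

A learner has a compact convex set $\cX\subset\R^d$. It knows a point $x_0\in\cX$ and a bound $D>0$ on the diameter. In round $t$ it plays $x^{(t)}\in\cX$ and observes a loss vector $\ell^{(t)}$. Its \emph{linear regret} is $\max_{x'\in\cX}\sum_{t\le T}\ip{\ell^{(t)}}{x^{(t)}-x'}$.

It is convenient to flip the sign of the oracle: a call at $w\in\R^d$ returns a maximizer of $\ip{w}{\cdot}$ over $\cX$. It thus also reveals the support function $h(w)=\max_{x\in\cX}\ip wx$.

\begin{definition}[$q$-call learner]
A $q$-call learner makes at most $q$ oracle calls before each round, and plays a convex combination of $x_0$ and the answers it has received so far.
\end{definition}

A learner that knows $\cX$ only through the oracle cannot certify that any other point is feasible.

\subsection{Game-Theoretic Notions}

There are $N$ players with compact convex strategy sets $\cX_i\subset\R^d$ of diameter at most $D$. Player $i$ has a utility $u_i$ on $\cZ=\prod_j\cX_j$ and observes the loss $\ell_i^{(t)}=F_i(x^{(t)})$, where $F_i=-\nabla_{x_i}u_i$.

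\begin{assumption}[Smooth concave game]\label{as:game}
Each $u_i$ is concave and differentiable in $x_i$. There are $G,L>0$ and $L_{ij}\ge0$ such that, for all $i$ and all $x,x'\in\cZ$,
\[
\|F_i(x)\|\le G,\qquad \|F_i(x)-F_i(x')\|\le\sum_{j}L_{ij}\|x_j-x_j'\|,\qquad \sum_jL_{ij}\le L .
\]
\end{assumption}

Polyhedral games, including normal-form and extensive-form games, satisfy this with $G=1$ and $L=N-1$ under the normalization of~\cite{CFK23}. The regret of Player $i$ is
\[
\Reg_i^{(T)}=\max_{x_i'\in\cX_i}\sum_{t=1}^T\Big(u_i(x_i',x_{-i}^{(t)})-u_i(x^{(t)})\Big).
\]
By concavity it is at most the linear regret. A distribution on $\cZ$ is an $\eps$-CCE if no player gains more than $\eps$ in expectation by switching to a fixed strategy. The empirical distribution of play is therefore an $\eps$-CCE once all regrets are at most $\eps T$.

In a \emph{bilinear zero-sum game}, $N=2$ and $u_2=-u_1=\ip{Ax_1}{x_2}$. We then take $L_{12}=L_{21}=L\ge\|A\|$ and $L_{11}=L_{22}=0$. With $F=(F_1,F_2)$, the duality gap is $\gap(x)=\max_{x'\in\cZ}\ip{F(x)}{x-x'}$. The equilibria form a product $\cZ^*=\cX_1^*\times\cX_2^*$ of compact convex sets, and $\ip{F(x)}{x-x^*}\ge0$ for $x\in\cZ$ and $x^*\in\cZ^*$. When both strategy sets are polytopes, Wei et al.~\cite{WLZL21} show that some $\nu>0$ satisfies
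\begin{equation}\label{eq:spms}
\sup_{x'\in\cZ\setminus\{x\}}\frac{\ip{F(x)}{x-x'}}{\|x-x'\|}\ \ge\ \nu\,\dist(x,\cZ^*)\qquad\text{for all }x\in\cZ\setminus\cZ^*.
\end{equation}

\subsection{Inscribed Ellipsoids}

For a polytope $K\subset\R^d$ with nonempty interior, let $E(K)$ be the ellipsoid of largest volume inside $K$. It is the solution of an explicit convex program~\cite{KT93}. We use two classical facts.

\begin{theorem}[John~\cite{J48}; Tarasov, Khachiyan and Erlikh~\cite{TKE88}, see also~\cite{KT93}]\label{thm:john}
Let $c$ be the center of $E(K)$. Then $K-c\subseteq d\,(E(K)-c)$. Moreover, every closed halfspace $H$ with $c$ on its boundary satisfies $\vol E(K\cap H)\le0.85\,\vol E(K)$.
\end{theorem}

\section{New Results on Tracking Projections}\label{sec:track}

This section shows how to follow the projection of a moving point with a fixed number of calls per step. The proofs are in Appendix~\ref{app:track}.

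For $\theta\in\R^d$, define $f_\theta(x)=\ip\theta x-\frac12\|x\|^2$ and $g_\theta(w)=h(w)+\frac12\|w-\theta\|^2$. The \emph{residual} $\rho_\theta(x,w)\ge0$ of a pair $(x,w)\in\cX\times\R^d$ is given by
\begin{equation}\label{eq:rho}
\rho_\theta(x,w)^2=2\big(g_\theta(w)-f_\theta(x)\big)=2\big(h(w)-\ip wx\big)+\|\theta-w-x\|^2 .
\end{equation}
It vanishes at $x=\Pi_\cX(\theta)$, $w=\theta-x$. Hence $\min g_\theta=\max_\cX f_\theta$, and this pair attains both optima. From~\eqref{eq:rho} and the strong concavity of $f_\theta$, a pair with residual $\rho$ satisfies
\begin{equation}\label{eq:rhofacts}
\|x-\Pi_\cX(\theta)\|\le\rho,\qquad\|\theta-w-x\|\le\rho,\qquad\ip w{x'-x}\le\rho^2/2\quad\text{for all }x'\in\cX .
\end{equation}
Throughout the paper we set
\[
n_0=\lceil10d\ln(10^{11}d^7)\rceil,\qquad m=4n_0+2d=O(d\log d).
\]

\begin{theorem}\label{thm:track}
Let $\theta_1,\theta_2,\ldots\in\R^d$ be revealed one at a time, and define
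\begin{equation}\label{eq:epsk}
\eps_1=D,\qquad\eps_k=\max\{\eps_{k-1}/2,\ \|\theta_k-\theta_{k-1}\|\}.
\end{equation}
At each step $k$, Algorithm~\ref{alg:track} makes at most $m$ calls. It returns a convex combination $x_k$ of oracle answers and a vector $w_k$ such that $\rho_{\theta_k}(x_k,w_k)\le\frac14\min\{D,\eps_k\}$.
\end{theorem}

One call gives the value and a subgradient of $g_\theta$, so cutting planes can search for a point of
\[
S(\theta,r)=\{w:\ g_\theta(w)\le\min g_\theta+r^2/2\}.
\]
This set can have width about $r$ in some directions and about $r^2/D$ in others. Even from a ball of radius $O(r)$ that contains it, the usual volume argument only gives a bound of order $d\log(D/r)$ calls. To avoid this cost, we remember the shape of the set as well as its location.

\begin{definition}[Frame]
A \emph{frame} for $(\theta,r)$ is a parallelepiped $Q\supseteq S(\theta,r)$ with $|Q|\le160d^3\,|S(\theta,r)|$.
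\end{definition}

\begin{lemma}\label{lem:refresh}
The cube $\theta-x_0+[-3D,3D]^d$ is a frame for $(\theta,2D)$. Moreover, there is a deterministic procedure $\refresh(\theta,s,Q')$ with the following guarantee. If $Q'$ is a frame for $(\theta',2s)$ and $\|\theta-\theta'\|\le5s$, then it makes at most $2n_0+d$ calls and returns a frame for $(\theta,s)$, together with a pair $(x,w)$ such that $\rho_\theta(x,w)\le s/8$ and $x$ is a convex combination of oracle answers.
\end{lemma}

A single frame does not suffice. After a long stretch of tiny movements, the target may jump by a much larger amount, and a frame at the larger scale must then be at hand. We keep one frame for each scale in $\cR=\{2^{-j}D:j\ge0\}$ that has been reached. Scale $s$ needs attention only after the target has traveled a distance of order $s$, so the updates can be scheduled like the carries of a binary counter.

\begin{algorithm}[ht]
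\DontPrintSemicolon
\caption{Projection tracker}\label{alg:track}
$\sigma_0=0$\;
\For{$k=1,2,\dots$}{
 receive $\theta_k$, and let $r_k$ be the smallest element of $\cR$ that is at least $\min\{D,\eps_k\}$\;
 $\sigma_k=\sigma_{k-1}+r_k$\;
 write the unique integer multiple of $r_k$ in $(\sigma_{k-1},\sigma_k]$ as an odd multiple of $r_k'=2^jr_k$, $j\ge0$\;
 \For{$s\in\{r_k,r_k'\}\cap\cR$}{
  if $s=D$, let $Q'=\theta_k-x_0+[-3D,3D]^d$; otherwise let $Q'$ be the frame held at scale $2s$ when step $k$ began\;
  run $\refresh(\theta_k,s,Q')$ and store the returned frame at scale $s$\;
 }
 output the pair $(x_k,w_k)$ returned for $s=r_k$\;
}
\end{algorithm}

\begin{lemma}\label{lem:schedule}
Let $s\in\cR$ with $s>r_k$. Then $s\in\{r_i,r_i'\}$ for some $i<k$, and the largest such $i$ satisfies $\|\theta_k-\theta_i\|\le\frac52s$.
\end{lemma}

\section{Cautious Anchor Descent using Projection Tracking}\label{sec:alg}

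We now turn the tracker into a learning algorithm. Rounds are grouped into epochs $k=0,1,\dots$ of $B=\lceil m/q\rceil$ rounds each. The player keeps its strategy $x_k$ fixed during epoch $k$ and uses its calls to prepare $x_{k+1}$. Between the first round of one epoch and the first round of the next it may make $qB\ge m$ calls, so Algorithm~\ref{alg:cad} is a $q$-call learner. The correction $c_k$ in the algorithm is zero in self-play and matters only against arbitrary losses. The regret bounds below are proved in Appendix~\ref{app:regret}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\alg{} (for one player)}\label{alg:cad}
\KwData{$x_0\in\cX$, diameter bound $D$, step size $\eta>0$}
$y_1=x_0$,\quad $a_0=32$,\quad $c_{-1}=0$\;
\For{$k=0,1,\dots$}{
 play $x_k$ in every round of epoch $k$\;
 after the first round, set $\ell_k=(\text{loss of that round})+c_{k-1}$\;
 give $\theta_{k+1}=y_{k+1}-\eta\ell_k$ to Algorithm~\ref{alg:track} and obtain $(x_{k+1},w_{k+1})$\;
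 $v_{k+1}=-\eta\ell_k-w_{k+1}$\;
 $a_{k+1}=a_k+\|v_{k+1}\|^2/(4D^2)$\;
 $y_{k+2}=y_{k+1}+v_{k+1}/a_{k+1}$\;
 $c_k=(\text{mean loss of epoch }k)-(\text{first loss of epoch }k)$\;
}
\end{algorithm}

With exact projections we would have $x_k=\Pi_\cX(y_k-\eta\ell_{k-1})$ and $v_k=x_k-y_k$. The anchor $y_k$ would then move a fraction $1/a_k$ of the way toward $x_k$. The next lemma shows that slowing the anchor is paid for by a negative term in the regret, and that the squared movements of the anchor have a bounded sum whatever the losses are.

\begin{lemma}\label{lem:single}
Let $\eps_k$ be as in~\eqref{eq:epsk}. For every loss sequence, every $x'\in\cX$ and all $k,K\ge1$,
\begin{gather}
\eta\sum_{j=1}^{K-1}\ip{\ell_j}{x_j-x'}\le33D^2+5\sum_{j=2}^K\eps_j^2-\frac14\sum_{j=1}^K\|v_j\|^2,\label{eq:reg}\\
\sum_{j\ge1}\|y_{j+1}-y_j\|^2\le D^2/8,\qquad\qquad\|x_k-x_{k-1}\|\le2\eps_k,\label{eq:move}\\
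\eps_{k+1}^2\le\tfrac14\eps_k^2+2\|y_{k+1}-y_k\|^2+2\eta^2\|\ell_k-\ell_{k-1}\|^2.\label{eq:rec}
\end{gather}
\end{lemma}

In self-play, \eqref{eq:move} and~\eqref{eq:rec} bound $\sum_k\eps_k^2$ without any reference to the sign of the regrets. This gives our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:game}, suppose that all players run \alg{} with the same $q\ge1$ and with $\eta=1/(8L)$. Then, for every player $i$ and every $T$,
\[
\Reg_i^{(T)}\ \le\ \Big\lceil\frac mq\Big\rceil\big(2GD+304LD^2\big)\ =\ O\Big(\Big(1+\frac{d\log d}{q}\Big)\big(GD+LD^2\big)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:eq}
Let $0<\eps\le GD+LD^2$ and $q=1$. After $O\big(d\log d\,(GD+LD^2)/\eps\big)$ calls per player, the empirical distribution of play is an $\eps$-CCE. In a two-player zero-sum game, the average strategies form an $\eps$-Nash equilibrium. Gradients are needed at only $O((GD+LD^2)/\eps)$ distinct profiles.
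\end{corollary}

A player can also protect itself against opponents who do not follow the algorithm, by the usual device of monitoring a self-play invariant.

\begin{proposition}\label{prop:adv}
There is a deterministic $q$-call learner that coincides with \alg{} in the setting of Theorem~\ref{thm:main}, and has linear regret $O\big(B(GD+LD^2)+GD\sqrt{BT}\big)$ against every sequence of losses of norm at most $G$.
\end{proposition}

\subsection{Last Iterate Convergence}

The linear-rate result of~\cite{CFK23} fixes a tolerance in advance, converges to a corresponding neighborhood of $\cZ^*$, and uses $O(\log^2\eps^{-1})$ calls. Our tracker tightens its tolerance as play settles down. The unmodified dynamics therefore converge to $\cZ^*$ itself, with a single logarithm. The proof is in Appendix~\ref{app:last}.

\begin{theorem}\label{thm:last}
In a bilinear zero-sum game, let both players run \alg{} as in Theorem~\ref{thm:main}, and let $x_k\in\cZ$ be the profile of epoch $k$. Then
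\[
\sum_{k\ge1}\gap(x_k)^2\le(300LD^2)^2 .
\]
In particular, $\gap(x_k)\to0$ and $\min_{1\le k\le K}\gap(x_k)\le300LD^2/\sqrt K$. If~\eqref{eq:spms} holds and $\chi=1+8L/\nu$, then
\[
\dist(x_k,\cZ^*)^2\le4\cdot10^4\,D^2\exp\big(-k/(500\chi^2)\big)\qquad\text{for all }k\ge2 .
\]
Thus distance $\eps\le D/2$ is reached after $O(\chi^2d\log d\,\log(D/\eps))$ calls.
\end{theorem}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

By Theorem~\ref{thm:main}, $O(d\log d)$ calls per round suffice for regret that is independent of the dimension. We show that $\Omega(d/\log d)$ calls are necessary, and that the whole trade-off is tight up to a factor $O(\log^2d)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Whenever $1\le q\le cd/\log d$, there are a polytope $\cX\subset\R^d$, an oracle and a starting point for it, and a distribution over two-player games on $\cX\times\cX$ satisfying Assumption~\ref{as:game} with $D=G=3$ and $L=14$, such that any two $q$-call learners have
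\[
\mathbb E\Big[\max_{i\in\{1,2\}}\Reg_i^{(T)}\Big]\ \ge\ \frac{c\,d}{q\log d}\qquad\text{for all }T\ge d^2 .
\]
The learners may be randomized, and each may see the strategies, gradients and utilities of both players.
\end{theorem}

The polytope is the product of a cube and a simplex, and the game hides $n=\Theta(d/\log d)$ sign vectors. The next sign vector is revealed only by a strategy that agrees with the current one and is also well spread in the simplex. Previously returned vertices are poorly correlated with the current sign vector, so such a strategy needs $\Omega(n)$ new ones. Uncovering the whole chain thus takes $\Omega(n^2/q)$ rounds, and each of them costs $\Omega(1/n)$ regret. Appendix~\ref{app:lower} gives the proof.

\section{Conclusions}

One best response per round is enough for constant individual regret in every smooth concave game, and with $q$ calls per round the optimal regret is $d/q$ up to logarithmic factors in the range of Theorem~\ref{thm:lower}. The facial distance plays no role, and the sets need not be polytopes. It remains open to close the gap of $\log^2 d$, to find the optimal dependence on $d$ for multilinear games, and to obtain a tracker whose arithmetic is as light as that of Frank-Wolfe.

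\appendix

\section{Projection Tracking Proofs}\label{app:track}

We begin with two auxiliary lemmas. The first says that the sets $S(\theta,r)$ change gradually. They are convex bodies, since $g_\theta$ is finite and strongly convex.

\begin{lemma}\label{lem:level}
Let $w^*=\theta-\Pi_\cX(\theta)$, $r>0$ and $\lambda\ge1$. Then:
\begin{enumerate}
\item[(a)] $S(\theta,r)\subseteq S(\theta',r+\|\theta-\theta'\|)$ for every $\theta'$.
\item[(b)] $S(\theta,\lambda r)-w^*\subseteq\lambda^2(S(\theta,r)-w^*)$. In particular, $|S(\theta,\lambda r)|\le\lambda^2|S(\theta,r)|$.
\item[(c)] $S(\theta,2D)$ lies between the balls of radii $D$ and $2D$ centered at $w^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\min g_\theta=\max_\cX f_\theta$, we have $w\in S(\theta,r)$ exactly when $\rho_\theta(x,w)\le r$ for some $x\in\cX$. The last expression in~\eqref{eq:rho} shows that $\rho_\theta(x,w)$ is $1$-Lipschitz in $\theta$. This proves (a). Part (b) is the convexity of $g_\theta$ along segments starting at its minimizer $w^*$.

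For (c), let $x^*=\Pi_\cX(\theta)$. By~\eqref{eq:rho},
\[
g_\theta(w)-\min g_\theta=\max_{x\in\cX}\ip w{x-x^*}+\tfrac12\|w-w^*\|^2 .
\]
The maximum lies in $[0,D\|w-w^*\|]$, because $\ip{w^*}{x-x^*}\le0$ on $\cX$. Both inclusions follow.
\end{proof}

For a polytope $K$ with nonempty interior, let $c$ be the center of $E(K)$ and put $E^\circ(K)=c+\frac1{20d}(E(K)-c)$. By Theorem~\ref{thm:john},
\begin{equation}\label{eq:core}
K-c\subseteq20d^2\,(E^\circ(K)-c).
\end{equation}

\begin{lemma}\label{lem:cut}
If the boundary of a closed halfspace $H$ meets $E^\circ(K)$, then $K\cap H$ has nonempty interior and $\vol E(K\cap H)\le0.9\,\vol E(K)$.
\end{lemma}

\begin{proof}
The boundary contains a point $c+\tau a$, where $\tau=1/(20d)$ and $c\pm a\in E(K)$. This point is interior to $K$, which gives the first claim. The homothety $y\mapsto(y+\tau(c-a))/(1+\tau)$ maps $K$ into itself and maps $c+\tau a$ to $c$. It therefore maps $K\cap H$ into $K\cap H'$, where $H'$ is a halfspace with $c$ on its boundary. By Theorem~\ref{thm:john}, the volume ratio is at most $0.85(1+\tau)^d\le0.85e^{1/20}<0.9$.
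\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refresh}]
We have $\|w^*-(\theta-x_0)\|\le D$. By Lemma~\ref{lem:level}(c), the stated cube contains $S(\theta,2D)$, which in turn contains a cube of side $2D/\sqrt d$. The ratio of sizes is at most $3\sqrt d$, so the stated cube is a frame.

We now construct \refresh. Write $g=g_\theta$, $g^*=\min g$ and $S_r=S(\theta,r)$.

\paragraph{The search region.}
Let $Q_0$ be the dilation of $Q'$ by the factor $31$ about its center, and let $Q_1$ be the dilation of $Q_0$ by the factor $100d^3$ about the same center. Let $w'\in Q'$ be the minimizer of $g_{\theta'}$. Lemma~\ref{lem:level} gives
\[
S_{2s}\subseteq S(\theta',8s)\subseteq16Q'-15w'\subseteq Q_0,
\qquad |S(\theta',2s)|\le|S_{7s}|\le49|S_s| .
\]
Hence $|Q_1|\le3100d^3\cdot160d^3\cdot49\,|S_s|\le2.5\cdot10^7d^6|S_s|$.

The procedure has two phases. Each starts from $K=Q_1$ and queries only points $w\in E^\circ(K)$. If the oracle answers $x$, then $\xi=x+w-\theta$ is a subgradient of $g$ at $w$. To \emph{cut at $w$} is to intersect $K$ with $\{y:\ip\xi{y-w}\le0\}$. This halfspace contains $\{y: g(y)\le g(w)\}$. By Theorem~\ref{thm:john} and Lemma~\ref{lem:cut}, after $n_0$ cuts with $\xi\ne0$,
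\begin{equation}\label{eq:small}
|K|\le d\,|E(K)|\le d\cdot0.9^{n_0/d}\,|Q_1|\le10^{-11}d^{-6}|Q_1|<10^{-3}|S_s| .
\end{equation}

\paragraph{Phase 1: finding $w$.}
Query the center of $E(K)$ and cut there, $n_0$ times. Stop early if $\xi=0$, in which case the query minimizes $g$. Let $p_0$ be the query with the smallest value of $g$. We claim that
\begin{equation}\label{eq:dual}
g(p_0)\le g^*+s^2/512 .
\end{equation}
Otherwise all $n_0$ cuts are made, and each retains $S_{s/16}\subseteq Q_1$. As $|S_{s/16}|\ge|S_s|/256$, this contradicts~\eqref{eq:small}.

\paragraph{Phase 2: finding the new frame.}
Let $\lambda=g(p_0)+s^2/2$ and $U=\{w:g(w)\le\lambda\}$. Then $S_s\subseteq U\subseteq S_{\sqrt2s}\subseteq Q_0$, and $|U|\le2|S_s|$. In this phase, lengths, angles and volumes are measured in affine coordinates in which $Q_0=[-1,1]^d$. The cutting halfspaces are the same sets as before, and ratios of sizes are unaffected.

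Reset $K=Q_1$. We collect points $p_1,\dots,p_d\in U$. Suppose $p_0,\dots,p_{j-1}$ are known, with $j\le d$. Let $P$ be the orthogonal projector onto the orthogonal complement of the span of $\{p_i-p_0:i<j\}$, and let $c$ be the center of $E(K)$. Choose $a\in E^\circ(K)-c$ maximizing $\|Pa\|$; this is a singular vector computation. Query the point $w\in\{c+a,c-a\}$ with the larger value of $b=\|P(w-p_0)\|$. Note that $b\ge\|Pa\|>0$.
\begin{itemize}
\item If $g(w)>\lambda$, cut at $w$ and repeat with the same $j$. Here $\xi\neq0$, as $w$ is not a minimizer.
\item Otherwise accept $p_j=w$, and set $b_j=b$ and $e_j=P(w-p_0)/b$.
\end{itemize}
Every cut retains $U$. By~\eqref{eq:small} there are fewer than $n_0$ cuts, so the phase ends within $n_0+d$ calls.

Consider the moment when $p_j$ is accepted. Since $p_0\in K$, \eqref{eq:core} gives
\begin{equation}\label{eq:width}
\|P(y-p_0)\|\le40d^2\|Pa\|\le40d^2b_j\qquad\text{for all }y\in K .
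\end{equation}
The vectors $e_1,\dots,e_d$ are orthonormal, and by~\eqref{eq:width} the parallelepiped
\[
Q=\{y:\ |\ip{e_j}{y-p_0}|\le40d^2b_j\text{ for all }j\in[d]\}
\]
contains $U\supseteq S_s$. The simplex $\conv\{p_0,\dots,p_d\}\subseteq U$ has volume $\prod_jb_j/d!$. Therefore $|Q|\le80d^2(d!)^{1/d}|U|\le160d^3|S_s|$, and $Q$ is a frame for $(\theta,s)$.

\paragraph{Finding $x$.}
Let $C$ be the convex hull of the answers received in the two phases. In the original coordinates, let
\[
x=\Pi_C(\theta),\qquad \hat g(w)=\max_{y\in C}\ip wy+\tfrac12\|w-\theta\|^2 .
\]
Computing $x$ takes no calls. The duality following~\eqref{eq:rho}, applied to $C$, gives $f_\theta(x)=\min\hat g$. We have $\hat g\le g$. At each query $w$ the two functions agree, and $\xi$ is also a subgradient of $\hat g$. So the halfspace of a cut at $w$ contains $\{y:\hat g(y)\le g(w)\}$.

We first show that the minimizer $\hat w$ of $\hat g$ lies in $Q_1$. The convex set $\hat U=\{y:\hat g(y)\le\lambda\}$ contains $p_0$ and $\hat w$, and $\hat U\cap Q_1\subseteq K$ throughout Phase~2. Apply~\eqref{eq:width} with $j=1$, in the coordinates of Phase~2. There $P$ is the identity, and $b_1\le2\sqrt d$ because $p_0,p_1\in Q_0$. At that moment $K$ is within distance $80d^{5/2}$ of $p_0\in[-1,1]^d$, and hence in the interior of $Q_1=[-100d^3,100d^3]^d$. Thus $\hat U$ meets $Q_1$ but misses its boundary. By convexity, $\hat U\subseteq Q_1$.

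Next we claim that
\begin{equation}\label{eq:primal}
\min\hat g\ge g^*-s^2/256 .
\end{equation}
If Phase~1 stopped early, its last query minimizes both functions and the claim is clear. Otherwise, suppose that the claim fails, and consider the set $\frac{128}{129}\hat w+\frac1{129}S_s\subseteq Q_1$. On this set, by convexity,
\[
\hat g\le\tfrac{128}{129}\big(g^*-s^2/256\big)+\tfrac1{129}\big(g^*+s^2/2\big)=g^* .
\]
It therefore survives all $n_0$ cuts of Phase~1. Its size is $|S_s|/129$, which contradicts~\eqref{eq:small}.

The procedure returns $Q$ and $(x,p_0)$. By~\eqref{eq:dual} and~\eqref{eq:primal}, $\rho_\theta(x,p_0)^2\le2(s^2/512+s^2/256)\le s^2/64$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
We have $r_1=D$. Also $r_{l}\ge r_{l-1}/2$ for all $l\ge2$, because $\eps_l\ge\eps_{l-1}/2$. So the sequence $(r_l)$ cannot skip a scale on its way down. Since $r_k<s$, whenever $r_l\ge s$ with $l<k$ there is an $l'\in[l,k)$ with $r_{l'}=s$. Taking $l=1$ shows that the index $i$ exists. Its maximality shows that $r_l<s$ for all $i<l\le k$. For these $l$ we have $r_l<D$, so $\|\theta_l-\theta_{l-1}\|\le\eps_l\le r_l$. Consequently $\|\theta_k-\theta_i\|\le\sigma_k-\sigma_i$.

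Suppose that $\sigma_{k-1}-\sigma_i\ge2s$. Then an odd multiple of $s$ lies in $(\sigma_{l-1},\sigma_l]$ for some $i<l<k$. It is an integer multiple of $r_l$, so $r_l'=s$, contradicting the maximality of $i$. Hence $\sigma_k-\sigma_i<2s+r_k\le\frac52s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
We check by induction on $k$ that every run of \refresh{} satisfies the hypothesis of Lemma~\ref{lem:refresh}. For $s=D$, the cube is a frame for $(\theta_k,2D)$. For $s<D$, we have $2s\in\cR$ and $2s>r_k$. By Lemma~\ref{lem:schedule} and the induction hypothesis, $Q'$ is then a frame for $(\theta_i,2s)$ with $\|\theta_k-\theta_i\|\le5s$. Each step makes at most $2(2n_0+d)=m$ calls, and its output has residual at most $r_k/8\le\frac14\min\{D,\eps_k\}$.
\end{proof}

\section{\alg{} Proofs}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $\rho_k=\rho_{\theta_k}(x_k,w_k)$ and $z_k=\theta_k-w_k=y_k+v_k$. By~\eqref{eq:rhofacts}, $\|z_k-x_k\|\le\rho_k\le D/4$. We have $y_1\in\cX$, and $y_{k+1}$ is a convex combination of $y_k$ and $z_k$. So every anchor is within distance $D/4$ of $\cX$, and
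\begin{equation}\label{eq:bounded}
\|y_k-x'\|^2\le2D^2\quad\text{for all }x'\in\cX,\qquad\|v_1\|^2\le2D^2 .
\end{equation}

\emph{Movement.} The definition of $a_k$ gives
\[
\|y_{k+1}-y_k\|^2=4D^2\,\frac{a_k-a_{k-1}}{a_k^2}\le4D^2\Big(\frac1{a_{k-1}}-\frac1{a_k}\Big),
\]
and these terms sum to at most $4D^2/a_0=D^2/8$. For $k\ge2$ we have $\rho_k\le\eps_k/4$, $\rho_{k-1}\le\eps_k/2$ and $\|\theta_k-\theta_{k-1}\|\le\eps_k$. By~\eqref{eq:rhofacts} and the nonexpansiveness of $\Pi_\cX$,
\begin{equation}\label{eq:diffs}
\|x_k-x_{k-1}\|\le\tfrac74\eps_k,\qquad\|(w_k+x_k)-(w_{k-1}+x_{k-1})\|\le\tfrac74\eps_k,\qquad\|z_k-x_{k-1}\|\le2\eps_k .
\end{equation}
Together with $\|x_1-x_0\|\le D=\eps_1$, this proves~\eqref{eq:move}. Inequality~\eqref{eq:rec} follows from~\eqref{eq:epsk} and the identity $\theta_{k+1}-\theta_k=(y_{k+1}-y_k)-\eta(\ell_k-\ell_{k-1})$.

\emph{Regret.} Fix $k\ge2$. Since $\eta\ell_{k-1}=-v_k-w_k$,
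\[
\eta\ip{\ell_{k-1}}{x_{k-1}-x'}=\ip{w_k}{x'-x_{k-1}}+\ip{v_k}{x'-x_{k-1}} .
\]
For the first term we use~\eqref{eq:rhofacts}, \eqref{eq:diffs} and the inequality $\ip\alpha\beta\le\frac14\|\alpha+\beta\|^2$:
\begin{align*}
\ip{w_k}{x'-x_{k-1}}&=\ip{w_k}{x'-x_k}+\ip{w_{k-1}}{x_k-x_{k-1}}+\ip{w_k-w_{k-1}}{x_k-x_{k-1}}\\
&\le\big(\tfrac1{32}+\tfrac18+\tfrac{49}{64}\big)\eps_k^2\le\eps_k^2 .
\end{align*}
For the second term we use the update of $y_k$, Young's inequality and~\eqref{eq:diffs}:
\begin{align*}
\ip{v_k}{x'-x_{k-1}}&=\ip{v_k}{x'-y_k}-\|v_k\|^2+\ip{v_k}{z_k-x_{k-1}}\\
&\le\frac{a_k}2\big(\|y_k-x'\|^2-\|y_{k+1}-x'\|^2\big)+\Big(\frac1{2a_k}-1+\frac14\Big)\|v_k\|^2+4\eps_k^2 .
\end{align*}
Adding the two bounds yields
\begin{equation}\label{eq:onestep}
\eta\ip{\ell_{k-1}}{x_{k-1}-x'}\le\frac{a_k}2\big(\|y_k-x'\|^2-\|y_{k+1}-x'\|^2\big)-\frac12\|v_k\|^2+5\eps_k^2 .
\end{equation}
Sum over $k=2,\dots,K$. As $a_k$ is nondecreasing, \eqref{eq:bounded} bounds the sum of the distance terms by $a_KD^2=32D^2+\frac14\sum_{k=1}^K\|v_k\|^2$. Also $-\frac12\sum_{k=2}^K\|v_k\|^2\le D^2-\frac12\sum_{k=1}^K\|v_k\|^2$. This proves~\eqref{eq:reg}.
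\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:eq}]
The profile $x_k=(x_{i,k})_i$ is constant during epoch $k$, so $c_{i,k}=0$ and $\ell_{i,k}=F_i(x_k)$. By Assumption~\ref{as:game} and~\eqref{eq:move},
\begin{equation}\label{eq:lossmove}
\eta\|\ell_{i,k}-\ell_{i,k-1}\|\le\frac14\sum_j\frac{L_{ij}}L\,\eps_{j,k}.
\end{equation}
The weights $L_{ij}/L$ sum to at most one. The Cauchy-Schwarz inequality and~\eqref{eq:rec} therefore give
\begin{equation}\label{eq:selfrec}
\eps_{i,k+1}^2\le\frac14\eps_{i,k}^2+2\|y_{i,k+1}-y_{i,k}\|^2+\frac18\sum_j\frac{L_{ij}}L\,\eps_{j,k}^2 .
\end{equation}
Fix $K$ and let $M=\max_i\sum_{k=1}^K\eps_{i,k}^2$. Summing~\eqref{eq:selfrec} over $k<K$, and using $\eps_{i,1}=D$ and~\eqref{eq:move}, we get $M\le D^2+D^2/4+\frac38M$. Thus $M\le2D^2$. Combined with~\eqref{eq:reg}, this shows that for all $i$, $K$ and $x_i'\in\cX_i$,
\begin{equation}\label{eq:selfreg}
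\sum_{k=1}^K\eps_{i,k}^2\le2D^2,\qquad\eta\sum_{k=1}^{K-1}\ip{\ell_{i,k}}{x_{i,k}-x_i'}\le38D^2-\frac14\sum_{k=1}^K\|v_{i,k}\|^2 .
\end{equation}
Let round $T$ belong to epoch $K$. Epochs $1,\dots,K-1$ contribute at most $38BD^2/\eta=304BLD^2$ to the linear regret. The rounds of epochs $0$ and $K$ contribute at most $2BGD$. This proves the theorem.

For the corollary, take $q=1$ and $T=m\lceil2(2GD+304LD^2)/\eps\rceil$. Every average regret is then at most $\eps/2$, and only $T/m$ profiles are played. In a two-player zero-sum game, the duality gap of the average strategies is at most the sum of the two average regrets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adv}]
First run \alg{} with any $\eta$ against arbitrary losses, and let round $T$ belong to epoch $K\le T/B$. The mean loss of epoch $k$ is $\ell_k+c_k-c_{k-1}$, with $\|c_k\|\le2G$ and $\|\ell_k\|\le3G$. By~\eqref{eq:move} and~\eqref{eq:rec}, $\sum_{k\le K}\eps_k^2=O(D^2+\eta^2G^2K)$. Summation by parts and~\eqref{eq:move} give
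\[
\sum_{k=1}^{K-1}\ip{c_k-c_{k-1}}{x_k-x'}\le4GD+4G\sum_{k=1}^K\eps_k\le4GD+2\eta G^2K+\frac2\eta\sum_{k=1}^K\eps_k^2 .
\]
Together with~\eqref{eq:reg}, this bounds the linear regret by $O(BGD+BD^2/\eta+\eta G^2T)$. Restarting on segments of lengths $T_j=2^jB$, with $\eta_j=(D/G)\sqrt{B/T_j}$, gives a fallback learner with regret $O(BGD+GD\sqrt{BT})$ at all horizons.

Now start with $\eta=1/(8L)$. At the end of each epoch $k$, test whether $c_k=0$ and $\sum_{j\le k+1}\eps_j^2\le2D^2$, and switch permanently to the fallback at the first failure. By~\eqref{eq:selfreg}, no test fails in self-play. If the tests before epoch $K$ all pass, then~\eqref{eq:reg} bounds the regret at any round of epoch $K$ by $B(2GD+304LD^2)$, exactly as in the previous proof. Adding the regret of the fallback gives the claim.
\end{proof}

\section{Last-Iterate Results}\label{app:last}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
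We stack the two players' vectors, and write $\eps_k^2=\eps_{1,k}^2+\eps_{2,k}^2$ and $R_k=\|v_k\|^2+\eps_k^2$. Add the two players' inequalities~\eqref{eq:selfreg} with $x'\in\cZ^*$. The resulting left-hand side of the regret inequality is nonnegative, so
\begin{equation}\label{eq:zs}
\sum_{k\ge1}\|v_k\|^2\le304D^2,\qquad\sum_{k\ge1}R_k\le308D^2,\qquad32\le a_{i,k}\le108 .
\end{equation}

\emph{The duality gap.} By~\eqref{eq:rhofacts}, Theorem~\ref{thm:track} and~\eqref{eq:lossmove}, for $k\ge1$ and $x_i'\in\cX_i$,
\begin{align*}
\eta\ip{\ell_{i,k}}{x_{i,k}-x_i'}&=\ip{v_{i,k}+w_{i,k}}{x_i'-x_{i,k}}+\eta\ip{\ell_{i,k}-\ell_{i,k-1}}{x_{i,k}-x_i'}\\
&\le D\big(\|v_{i,k}\|+\tfrac1{32}\eps_{i,k}+\tfrac14\eps_{3-i,k}\big).
\end{align*}
Summing over $i$ gives $\eta\gap(x_k)\le2D\sqrt{R_k}$. Hence $\sum_k\gap(x_k)^2\le256\cdot308\,L^2D^4\le(300LD^2)^2$.

\emph{A decreasing quantity.} For $k\ge2$, define
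\[
W_k=\sum_i\frac{a_{i,k}}2\dist(y_{i,k},\cX_i^*)^2+16\eps_k^2,\qquad
W_k^+=\sum_i\frac{a_{i,k}}2\dist(y_{i,k+1},\cX_i^*)^2+16\eps_{k+1}^2 .
\]
Add~\eqref{eq:onestep} for the two players, with $x_i'=\Pi_{\cX_i^*}(y_{i,k})$. The left-hand side is again nonnegative. Moreover, \eqref{eq:selfrec} and $a_{i,k}\ge32$ give $16\eps_{k+1}^2\le6\eps_k^2+\frac1{32}\|v_k\|^2$. Therefore
\begin{equation}\label{eq:descent}
0\le W_k^+\le W_k-\tfrac{15}{32}\|v_k\|^2-5\eps_k^2\le W_k-\tfrac14R_k .
\end{equation}

\emph{The error bound.} Let $p_k=\Pi_\cZ(\theta_k)$, where $\theta_k=y_k-\eta F(x_{k-1})$. By~\eqref{eq:rhofacts} and~\eqref{eq:move},
\[
\|y_k-p_k\|\le\|v_k\|+\tfrac12\eps_k,\qquad\|p_k-x_{k-1}\|\le\tfrac94\eps_k .
\]
The optimality condition for $p_k$ says that, for all $x'\in\cZ$,
\[
\eta\ip{F(p_k)}{p_k-x'}\le\ip{y_k-p_k+\eta\big(F(p_k)-F(x_{k-1})\big)}{p_k-x'}\le\big(\|v_k\|+\eps_k\big)\|p_k-x'\| ,
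\]
where we used $\eta L=1/8$. By~\eqref{eq:spms}, $\dist(p_k,\cZ^*)\le(\|v_k\|+\eps_k)/(\eta\nu)$. It follows that $\dist(y_k,\cZ^*)^2\le2\chi^2R_k$, and then~\eqref{eq:zs} gives $W_k\le124\chi^2R_k$.

\emph{Conclusion.} By~\eqref{eq:descent}, $W_k^+\le(1-\frac1{500\chi^2})W_k$. Also $W_{k+1}\le W_k^+\prod_i(a_{i,k+1}/a_{i,k})$. Over all $k$, these products telescope to at most $(108/32)^2\le12$. By~\eqref{eq:bounded}, \eqref{eq:selfreg} and~\eqref{eq:zs}, $W_2\le280D^2$. Hence
\[
W_k\le3360\,D^2\exp\big(-(k-2)/(500\chi^2)\big).
\]
Finally, $\dist(y_k,\cZ^*)^2\le W_k/16$, and $\|x_k-y_k\|^2\le2R_k\le8W_k$ by~\eqref{eq:descent}. So $\dist(x_k,\cZ^*)^2\le10W_k$, which gives the stated bound. Each epoch uses at most $m$ calls per player.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

\paragraph{The games.}
Set
\[
\kappa=\lceil32\ln(2d^3)\rceil,\qquad n=\Big\lfloor\frac d{\kappa+1}\Big\rfloor,\qquad\tau=\Big\lfloor\frac n{81q}\Big\rfloor .
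\]
If the constant in Theorem~\ref{thm:lower} is small enough, then $\tau\ge1$, $n\ge81$ and $\tau=\Omega(d/(q\log d))$. Both players use the polytope
\[
\cX=\frac1{\sqrt{n\kappa}}[-1,1]^{n\kappa}\times\Delta_n,
\]
padded with zero coordinates to lie in $\R^d$. Its diameter is $\sqrt6$. The starting point is a fixed vertex, and the oracle returns vertices according to a fixed tie-breaking rule. We write a strategy as $x=(z_1,\dots,z_n,p)$, with $z_j\in\R^\kappa$ and $p=p(x)\in\Delta_n$.

Draw $s_1,\dots,s_n$ independently and uniformly from $\{\pm1\}^\kappa$. Put $\phi_0\equiv1$, and for $j\in[n]$ define
\begin{align*}
\alpha_j(x)&=\sqrt{n/\kappa}\,\ip{s_j}{z_j}\in[-1,1], & \phi_j(x)&=\min\{1,(4\alpha_j(x)-2)_+\},\\
\pi_j(x)&=(\phi_{j-1}(x)-\phi_j(x))_+, & \psi(x)&=\min\{1,(3-\sqrt n\,\|p(x)\|)_+\}.
\end{align*}
We regard $\alpha,\phi,\pi$ as vectors in $\R^n$. Let $\omega(x)$ be the projection of $\pi(x)$ onto the ball of radius $\psi(x)$ about the origin, and let $\gamma(x)=\phi(x)+\omega(x)\in\R^n_{\ge0}$. The utilities are
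\[
u_i(x_1,x_2)=\frac1n\ip{\gamma(x_{3-i})}{\alpha(x_i)}-\frac12\|p(x_i)\|^2 .
\]

\begin{lemma}
These games satisfy Assumption~\ref{as:game} with $G=3$ and $L=14$.
\end{lemma}

\begin{proof}
The utility $u_i$ is a concave quadratic in $x_i$. The $z_j$-block of $F_i$ is $-\gamma_j(x_{3-i})s_j/\sqrt{n\kappa}$, and its $p$-block is $p(x_i)$. Since $\|\gamma\|\le\sqrt n+1$, we get $\|F_i\|^2\le\|\gamma\|^2/n+1\le5$. The maps $\alpha,\phi,\pi,\psi$ are Lipschitz with constants $\sqrt n$, $4\sqrt n$, $8\sqrt n$, $\sqrt n$. Projection onto a centered ball is $1$-Lipschitz in the point and in the radius, so $\gamma$ is $13\sqrt n$-Lipschitz. We may thus take $L_{i,3-i}=13$ and $L_{ii}=1$.
\end{proof}

Let $x^*$ be the strategy with $z_j=s_j/\sqrt{n\kappa}$ for all $j$ and with $p$ uniform. The gain of Player $i$ from deviating to $x^*$ is
\[
\Gamma_i(x_1,x_2)=\frac1n\sum_{j=1}^n\gamma_j(x_{3-i})\big(1-\alpha_j(x_i)\big)+\frac12\Big(\|p(x_i)\|^2-\frac1n\Big).
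\]
Every term is nonnegative, so regret against $x^*$ can never be recovered in later rounds.

\begin{lemma}\label{lem:gain}
If $\phi_n(x_2)=0$, then $\Gamma_1+\Gamma_2\ge1/(4n)$.
\end{lemma}

\begin{proof}
If $\psi(x_2)<1$, then $\|p(x_2)\|^2>4/n$ and $\Gamma_2\ge3/(2n)$. So assume $\psi(x_2)=1$. We have $\sum_j\pi_j(x_2)\ge\phi_0-\phi_n(x_2)=1$. Either $\omega(x_2)=\pi(x_2)$ or $\|\omega(x_2)\|=1$, and in both cases $\sum_j\omega_j(x_2)\ge1$.

Let $J=\{j:\omega_j(x_2)>0\}$. For $j\in J$ we have $\phi_j(x_2)<1$, that is, $\alpha_j(x_2)<3/4$. If $\alpha_j(x_1)\ge3/4$ for some $j\in J$, then $\gamma_j(x_1)\ge1$, and the $j$th term of $\Gamma_2$ is at least $1/(4n)$. Otherwise $\Gamma_1\ge\frac1{4n}\sum_{j\in J}\omega_j(x_2)\ge1/(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call rounds $(j-1)\tau+1,\dots,j\tau$ \emph{stage $j$}. Consider an auxiliary run of the learners, with the same internal randomness as the real run. In it, the feedback in stage $j\in[n]$ comes from the game obtained by replacing $s_{j+1},\dots,s_n$ with zero vectors. Let $V_j$ consist of the starting point and all oracle answers that either player receives, in the auxiliary run, before the first round of stage $j$. Then
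\[
V_1\subseteq\dots\subseteq V_n,\qquad \#V_j\le2+2qn\tau\le n^2,
\]
and $V_j$ is independent of $s_j$.

At a fixed vertex, $\alpha_j$ is an average of $\kappa$ independent uniform signs. By Hoeffding's inequality it exceeds $1/4$ with probability at most $e^{-\kappa/32}$. Hence the event
\[
\mathcal E=\{\alpha_j\le1/4\text{ on }V_j\text{ for every }j\in[n]\}
\]
has probability at least $1-n^3e^{-\kappa/32}\ge1/2$.

Assume $\mathcal E$, and let $x$ be a strategy played in stage $j\le n-1$ of the auxiliary run. Since $x\in\conv V_{j+1}$, we have $\phi_l(x)=0$ for all $l>j$. Thus $\phi(x)$, and with it $\gamma(x)$, is the same in the true game and in the game used for stage $j$. We claim that also
\begin{equation}\label{eq:hidden}
\gamma_l(x)=0\qquad\text{for all }l>j .
\end{equation}
If $\phi_j(x)=0$, then $\pi_l(x)=0$ for $l>j$, and the claim holds. Otherwise $\alpha_j(x)>1/2$. Write $x$ as a convex combination of the vertices held by its player. As $\alpha_j\le1/4$ on $V_j$ and $\alpha_j\le1$ everywhere, more than $1/3$ of the weight lies on vertices outside $V_j$. The player holds at most $q\tau\le n/81$ of these. So $p(x)$ puts mass more than $1/3$ on at most $n/81$ coordinates, and $\|p(x)\|\ge3/\sqrt n$. Then $\psi(x)=0$ and $\omega(x)=0$, which proves~\eqref{eq:hidden}.

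By~\eqref{eq:hidden}, on $\mathcal E$ all gradients and utilities in the first $n-1$ stages of the auxiliary run equal those of the true game. By induction on the rounds, the real run coincides with the auxiliary run during these stages. In each of these rounds $\phi_n(x_2)=0$. For $T\ge d^2\ge(n-1)\tau$, Lemma~\ref{lem:gain} and the nonnegativity of $\Gamma_i$ give, on $\mathcal E$,
\[
\Reg_1^{(T)}+\Reg_2^{(T)}\ge\frac{(n-1)\tau}{4n}\ge\frac\tau8 .
\]
Off $\mathcal E$ both regrets are still nonnegative. Therefore $\mathbb E[\max_i\Reg_i^{(T)}]\ge\tau/32=\Omega(d/(q\log d))$.
\end{proof}

\end{document}
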